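\documentclass{article}
\usepackage[a4paper, margin=1.3in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lp}{\mathscr{L}}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dif}{\,\mathrm{d}}

\title{\Large \textbf{Positive Orthonormal Expansions for Translation-Invariant Kernels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
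\noindent
We show that Mat\'ern kernels of every order and in every dimension have orthonormal expansions in strictly positive functions.
These expansions converge at the best rate available to signed bases, and retaining finitely many functions per unit cube gives a small relative error on all of $\R^d \times \R^d$.
We also obtain positive orthonormal expansions for rational quadratic kernels, including an explicit and geometrically convergent one for the Cauchy kernel.
Such bases persist when the space is too rough to have a reproducing kernel: the Sobolev space $H^s(\R^d)$ has an orthonormal basis of non-negative functions if and only if $s > 0$.
\end{abstract}

\section{Introduction}

Let $r(t,u) = \Phi(t-u)$ be a continuous positive-definite kernel on $\R^d$.
Every real orthonormal basis $\{\psi_m\}_{m \in I}$ of its reproducing kernel Hilbert space (RKHS) gives an expansion
\begin{equation} \label{eq:expansion}
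  r(t,u) = \sum_{m \in I} \psi_m(t) \psi_m(u).
\end{equation}
Tronarp and Karvonen~\cite{TK} construct such bases by convolving a basis of $\Lp_2(\R)$ with a convolution square-root of $\Phi$.
For the Mat\'ern kernel of order $\nu + 1/2$ they obtain two infinite families of Laguerre type and $\nu+1$ exceptional \emph{null-space functions}.
The Fourier transforms of the latter are constant multiples of
\begin{equation} \label{eq:null}
  (1 + i\omega)^{-(m+1)} (1 - i\omega)^{-(\nu+1-m)} \quad \text{ for } \quad m = 0, \ldots, \nu.
\end{equation}
Each null-space function is thus a multiple of the density of a difference of two independent gamma variables.
These functions are mutually orthogonal although none of them has a zero, which could not happen in $\Lp_2(\R)$.
In this article we ask whether an \emph{entire} orthonormal basis can consist of positive functions, and how much slower the expansion must then converge.

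The question is natural also because a positive basis removes all cancellation from~\eqref{eq:expansion}.
Every truncation then lies between $0$ and $r$, and it becomes possible to control the relative error where the kernel is small.
This matters whenever one divides by sums of kernel values, as in kernel smoothing and attention mechanisms~\cite{Choromanski}.
We find that positive orthonormal bases exist under arbitrarily weak smoothness, and that for Mat\'ern kernels they cost only a constant factor in the truncation error.

\subsection{Construction of positive orthonormal bases}

All function spaces are real, and $\hat{f}(\omega) = \int f(t) e^{-i \omega \cdot t} \dif t$.
The letters $c$ and $C$ denote positive constants that may change between occurrences, and $a \asymp b$ means that $cb \leq a \leq Cb$.

We call $h \in \Lp_1(\R^d) \cup \Lp_2(\R^d)$ a \emph{positive root} if $h > 0$ and $\hat{h} \neq 0$ almost everywhere.
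Convolution with $h$ is then injective on $\Lp_2(\R^d)$, so that
\begin{equation*}
  \Hs_h = \{ h * f : f \in \Lp_2(\R^d) \} \quad \text{ with } \quad \| h * f \|_{\Hs_h} = \| f \|_{\Lp_2(\R^d)}
\end{equation*}
is a Hilbert space.
If $h \in \Lp_2(\R^d)$, it is the RKHS of
\begin{equation} \label{eq:kernel}
  r(t,u) = \Phi(t-u) = \int_{\R^d} h(t - \tau) h(u - \tau) \dif \tau.
\end{equation}
Let $Q = [0,1)^d$ and write $\langle f, g \rangle = \int_Q fg$ and $\|f\| = \langle f, f \rangle^{1/2}$.
Define
\begin{equation*}
  h_t(\tau) = h(t - \tau) \quad \text{ for } \quad \tau \in Q \qquad \text{ and } \qquad \rho(t) = \int_Q h_t(\tau) \dif \tau > 0.
\end{equation*}
If $\{\varphi_m\}_{m \in \N}$ is an orthonormal basis of $\Lp_2(Q)$, its integer translates form one of $\Lp_2(\R^d)$.
Hence, as in~\cite[Theorem~1.1]{TK}, the functions
\begin{equation} \label{eq:basis}
  \psi_m(\cdot - l) \quad \text{ for } \quad m \in \N, \: l \in \Z^d, \qquad \text{ where } \quad \psi_m(t) = (h * \varphi_m)(t) = \langle h_t, \varphi_m \rangle,
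\end{equation}
form an orthonormal basis of $\Hs_h$.
Our task is to find a basis of $\Lp_2(Q)$ in which every $h_t$ has only positive coefficients.

Let $\mathscr{D}_j$ be the partition of $Q$ into $2^{jd}$ cubes of side $2^{-j}$.
Let $V_j$ be the space of functions constant on these cubes and $E_j$ the operator that averages over them.
By a \emph{step function} we mean an element of $V = \bigcup_j V_j$.

\begin{theorem}[Existence of positive bases] \label{thm:existence}
Let $h$ be a positive root.
Suppose that there are $\delta_j > 0$ such that $\sum_{j=0}^\infty \delta_j = \infty$ and, for every $t \in \R^d$,
\begin{equation} \label{eq:condition}
  \sum_{j=0}^\infty \delta_j (E_j h_t - h_t)_+ \leq h_t \quad \text{ almost everywhere in } Q.
\end{equation}
Then $\Lp_2(Q)$ has an orthonormal basis of step functions for which all functions in~\eqref{eq:basis} are continuous and strictly positive.
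The hypothesis holds whenever $\log h$ is uniformly continuous.
\end{theorem}

Condition~\eqref{eq:condition} is one-sided, and we shall see that it also admits the singularities $|t|^{s-d}$ for every $s > 0$.
More smoothness gives control of the size of the basis functions.
For a fixed $M \in \N$, define
\begin{equation*}
  \eta_j(f) = 2^{-jd/2} \sum_{q \in \mathscr{D}_j} \min_{\deg p < M} \| f - p \|_{\Lp_2(q)},
\end{equation*}
where the minimum is over polynomials.

\begin{theorem}[Positive bases with a rate] \label{thm:rate}
Let $h \in \Lp_2(\R^d)$ be a positive root and $s > d/2$.
Suppose that
\begin{equation} \label{eq:rate-conditions}
  \| h_t \| \leq C \operatorname*{ess\,inf}_Q h_t \quad \text{ and } \quad \eta_j(h_t) \leq C 2^{-js} \rho(t)
\end{equation}
for all $t \in \R^d$ and $j \geq 0$.
Then $\Lp_2(Q)$ has an orthonormal basis for which
\begin{equation} \label{eq:two-sided}
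  \psi_m(t) \asymp m^{-s/d} \rho(t) \quad \text{ uniformly in } m \in \N \text{ and } t \in \R^d.
\end{equation}
\end{theorem}

Thus the functions $\psi_m$ are orthonormal even though, up to normalisation, all of them lie within constant factors of one positive function.
Both theorems are proved in Section~\ref{sec:constructions}.

\subsection{On non-negative bases and features}

Non-negative coordinate systems have been studied mainly in Lebesgue spaces.
Powell and Spaeth~\cite{PS} proved that $\Lp_p(\R)$ has no unconditional basis of non-negative functions.
Conditional Schauder bases of such functions were constructed for $p = 1$ by Johnson and Schechtman~\cite{JS} and for $p = 2$ by Freeman, Powell and Taylor~\cite{FPT}.
Theorem~\ref{thm:sobolev} shows that any positive amount of smoothness removes the obstruction, to the extent that the basis can be orthonormal.

The classical non-negative orthonormal basis of an RKHS is the Faber--Schauder system in the L\'evy--Ciesielski construction of Brownian motion~\cite{Ciesielski}, which has an analogue for the Mat\'ern-$\frac12$ kernel~\cite{TM}.
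Tensor products and convolutions with positive measures give further examples (see Example~\ref{ex:null}), but this route requires a first-order factor in each coordinate.
The Taylor basis of the Gaussian kernel is non-negative on an orthant, a fact used in~\cite{Likhosherstov}.
The exponential positive random features of~\cite{Choromanski,Likhosherstov} are integral representations of the type~\eqref{eq:kernel} rather than bases.
Localised signed expansions of Mat\'ern kernels on bounded domains can be found in~\cite{BCM}.

We know of no earlier non-negative orthonormal basis of $H^s(\R^d)$ for $0 < s \leq d/2$.
Nor do we know of one that attains the optimal rate for an isotropic Mat\'ern kernel, except for order $\frac12$ on the line.

\section{Summary of expansions} \label{sec:summary}

For a basis of the form~\eqref{eq:basis}, let
\begin{equation} \label{eq:truncation}
  r_n(t,u) = \sum_{m=1}^n \sum_{l \in \Z^d} \psi_m(t - l) \psi_m(u - l)
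\end{equation}
be the truncation that retains $n$ functions per unit cube.

\subsection{Mat\'ern kernels}

The Mat\'ern kernel of order $\alpha > 0$ on $\R^d$ is
\begin{equation} \label{eq:matern}
  r(t,u) = \frac{2^{1-\alpha}}{\Gamma(\alpha)} |t-u|^\alpha \mathrm{K}_\alpha(|t-u|),
\end{equation}
where $\mathrm{K}_\alpha$ is the modified Bessel function.
In Section~\ref{sec:matern} we construct a strictly positive orthonormal basis of its RKHS such that
\begin{equation*}
  1 - \frac{r_n(t,u)}{r(t,u)} \asymp n^{-2\alpha/d} \quad \text{ uniformly in } \quad t, u \in \R^d.
\end{equation*}
On a bounded set, a total of $n$ of these functions gives the uniform error $O(n^{-2\alpha/d})$.
No orthonormal basis has a better rate on a cube.
In the same section we prove that $H^s(\R^d)$ has a non-negative orthonormal basis exactly when $s > 0$.

\subsection{Cauchy and rational quadratic kernels}

Let $\mathrm{Q}_k$ be the Legendre function of the second kind and set
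\begin{equation} \label{eq:cauchy-basis}
  g_k(t) = 4 \sqrt{\frac{2k+1}{\pi}} \operatorname{Im} \mathrm{Q}_k(8t - 4i) \quad \text{ and } \quad \psi_m(t) = \frac{3}{2^{m+1}} \sum_{k=0}^\infty \frac{g_k(t)}{2^k} - g_m(t).
\end{equation}
In Section~\ref{sec:cauchy} we show that the functions $\psi_m(\cdot - l/4)$ for $m \in \N_0$ and $l \in \Z$ form a strictly positive orthonormal basis for the Cauchy kernel $1/(1 + (t-u)^2)$ on $\R$.
Discarding the terms with $m \geq n$ causes a relative error of at most $18 \cdot 4^{-n}$ on $\R \times \R$.
Positive orthonormal bases also exist for $(1 + |t-u|^2)^{-\alpha}$ on $\R^d$, for all $\alpha > 0$ and $d \in \N$.

\subsection{Rapidly decaying kernels}

In Section~\ref{sec:decay} we show that a basis of the form~\eqref{eq:basis} cannot be non-negative if $\Phi$ decays faster than every exponential.
For the roots $h(t) = \exp(-|t|^\gamma)$ with $0 < \gamma \leq 2$, such a basis exists if and only if $\gamma \leq 1$.

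\section{Bases with positive coefficients} \label{sec:constructions}

We write $f \otimes g$ for the operator $v \mapsto \langle g, v \rangle f$ on $\Lp_2(Q)$, whose integral kernel is $f(\sigma) g(\tau)$.
In particular, $E_0 = \one \otimes \one$, where $\one$ is the constant function.
Set $D_0 = E_0$ and $D_j = E_j - E_{j-1}$ for $j \geq 1$.

\subsection{A dyadic model}

We first replace convolution with a dyadic smoothing operator, which may be arbitrarily weak.

\begin{proposition}[Dyadic positivity] \label{prop:dyadic}
Let $1 = \lambda_0 > \lambda_1 > \cdots$ tend to zero and set $K = \sum_{j=0}^\infty \lambda_j D_j$.
Then $\Lp_2(Q)$ has an orthonormal basis of step functions $\varphi_m$ such that $K \varphi_m > 0$ on $Q$ for every $m$.
\end{proposition}

The operator $K^2$ is a redundant sum of terms $g \otimes g$ with $g > 0$.
We make finitely many of these terms orthonormal by adding fine oscillations, which $K$ renders uniformly small.
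This step is the classical dilation of Schur and Naimark.
The difficulty is to keep the remainder in a form that allows the step to be repeated.

\begin{proof}
The operator $K$ maps each $V_j$ bijectively onto itself, and
\begin{equation*}
  K^2 = \sum_{i=0}^\infty c_i E_i, \quad \text{ where } \quad c_i = \lambda_i^2 - \lambda_{i+1}^2 > 0.
\end{equation*}
Say that an operator $F$ has \emph{level} $J$ if $F = E_J F E_J$.
Its integral kernel then takes finitely many values, and we write $F \succ 0$ if all of them are strictly positive.
Let $\mathscr{C}$ be the set of non-empty finite sums of operators $g \otimes g$ with $g$ a strictly positive step function.
If $B \succ 0$ has level $J$, then $BB^* \in \mathscr{C}$, because $BB^* = \sum_{q \in \mathscr{D}_J} Be_q \otimes Be_q$ for the normalised indicator functions $e_q$.

For a finite orthonormal set $\mathcal{A} \subset V$, let $P_{\mathcal{A}}$ be the orthogonal projection onto its span and $R_{\mathcal{A}} = K(\Id - P_{\mathcal{A}})K$.
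Call $\mathcal{A}$ \emph{admissible} if $K\varphi > 0$ for all $\varphi \in \mathcal{A}$ and
\begin{equation} \label{eq:admissible}
  R_{\mathcal{A}} = S + \sum_{i \geq J} c_i (E_i + F)(E_i + F)^*
\end{equation}
for some $S \in \mathscr{C}$, some $J$, and some $F \succ 0$ of level $J$.
The empty set is admissible, since for small $a > 0$ we may use
\begin{equation*}
  K^2 = \big( c_0 - \lambda_1^2 (2a + a^2) \big) E_0 + \sum_{i \geq 1} c_i (E_i + aE_0)^2.
\end{equation*}
We claim that, for every admissible $\mathcal{A}$ and $n \in \N$, there is an admissible $\mathcal{A}' \supset \mathcal{A}$ such that
\begin{equation} \label{eq:progress}
  \langle R_{\mathcal{A}'} v, v \rangle \leq \frac{1}{2} \langle R_{\mathcal{A}} v, v \rangle + \frac{\|v\|^2}{2n} \quad \text{ for all } \quad v \in V_n.
\end{equation}
Applying the claim with $n = 1, 2, \ldots$ gives increasing sets $\mathcal{A}_n$ such that $\|(\Id - P_{\mathcal{A}_n}) K v\| \to 0$ for every $v \in V$.
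Since $KV = V$ is dense, their union is the required basis.
It remains to prove the claim.

\emph{Step 1: New basis functions.}
Each term of the series in~\eqref{eq:admissible} belongs to $\mathscr{C}$ and can be moved into $S$.
We may therefore increase $J$ without changing $F$.
Do so until $J \geq n$, $\mathcal{A} \subset V_J$,
\begin{equation} \label{eq:tail}
  \| R_{\mathcal{A}} - S \| \leq \lambda_J^2 (1 + \|F\|)^2 \leq 1/n,
\end{equation}
and $S = 2 \sum_{k=1}^L g_k \otimes g_k$ for strictly positive $g_k \in V_J$.
Put $x_k = K^{-1} g_k \in V_J$.
Because $R_{\mathcal{A}} - S$ is positive-semidefinite and $K$ has dense range,
\begin{equation*}
  2 \sum_{k=1}^L x_k \otimes x_k \leq \Id - P_{\mathcal{A}}
\end{equation*}
as quadratic forms.
Hence the $x_k$ are orthogonal to $\mathcal{A}$ and their Gram matrix $\Gamma$ has norm at most $1/2$.
The symmetric matrix $\beta = (\Id - \Gamma)^{1/2}$ is thus invertible.

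Everything introduced so far is now fixed, and $N > J$ will be taken large.
For large $N$ the range of $D_N$ contains $L$ orthonormal functions $z_1, \ldots, z_L$ with values $\pm 1$, for instance Walsh functions.
Define
\begin{equation*}
  \varphi_k = x_k + \sum_{l=1}^L \beta_{kl} z_l \quad \text{ and } \quad \mathcal{A}' = \mathcal{A} \cup \{\varphi_1, \ldots, \varphi_L\}.
\end{equation*}
This set is orthonormal because $z_l \perp V_J$ and $\Gamma + \beta^2 = \Id$.
Moreover, $K\varphi_k = g_k + \lambda_N \sum_l \beta_{kl} z_l$ is strictly positive for large $N$.

\emph{Step 2: The new remainder.}
The functions $y_l = \sum_k (\beta^{-1})_{lk} K^{-1} x_k \in V_J$ do not depend on $N$.
Set
\begin{equation*}
  \zeta_l = z_l + \lambda_N y_l = \lambda_N \sum_{k=1}^L (\beta^{-1})_{lk} K^{-1} \varphi_k \quad \text{ and } \quad T = \Id - \sum_{l=1}^L z_l \otimes \zeta_l.
\end{equation*}
Since $K\zeta_l$ lies in the span of $\mathcal{A}'$, we have $R_{\mathcal{A}'} \zeta_l = 0$ and so $R_{\mathcal{A}'} = T R_{\mathcal{A}'} T^*$.
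Since $T z_l = 0$, we have $TK\varphi_k = Tg_k$.
From $R_{\mathcal{A}'} = R_{\mathcal{A}} - \sum_k K\varphi_k \otimes K\varphi_k$ we now get
\begin{equation} \label{eq:new-remainder}
  R_{\mathcal{A}'} = T \big( R_{\mathcal{A}} - \tfrac{1}{2} S \big) T^* = \sum_{k=1}^L Tg_k \otimes Tg_k + \sum_{i \geq J} c_i B_i B_i^*,
\end{equation}
where $B_i = T(E_i + F)$.
For $v \in V_n$ we have $T^* v = v$, so the first equality in~\eqref{eq:new-remainder} and~\eqref{eq:tail} give~\eqref{eq:progress}.

\emph{Step 3: Restoring positivity.}
We have $F^* z_l = 0$, while $E_i z_l$ equals $0$ for $i < N$ and $z_l$ for $i \geq N$.
Therefore
\begin{equation*}
  B_i = E_i + \tilde{F} \quad \text{ if } \quad J \leq i < N \qquad \text{ and } \qquad B_i = E_i + \tilde{F} - Z \quad \text{ if } \quad i \geq N,
\end{equation*}
where
\begin{equation*}
  \tilde{F} = F - \lambda_N \sum_{l=1}^L z_l \otimes (y_l + F^* y_l) \quad \text{ and } \quad Z = \sum_{l=1}^L z_l \otimes z_l.
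\end{equation*}
For large $N$ the functions $Tg_k = g_k - \lambda_N \sum_l \langle y_l, g_k \rangle z_l$ are strictly positive, and the integral kernel of $\tilde{F}$ takes values in an interval $[\gamma_1, \gamma_2] \subset (0, \infty)$ that does not depend on $N$.
Only the term $-Z$ remains to be dealt with.
Its integral kernel is bounded below by $-L$.

Because $Z\one = 0$, the function $w = B_i \one = \one + \tilde{F}\one$ is the same for all $i \geq J$, and $1 \leq w \leq 1 + \gamma_2$.
For $a \in \R$, the operator $B_i(a) = B_i(\Id + aE_0) = B_i + a \, w \otimes \one$ satisfies
\begin{equation*}
  B_i(a) B_i(a)^* = B_i B_i^* + (2a + a^2) \, w \otimes w.
\end{equation*}
In~\eqref{eq:new-remainder}, replace $B_i$ with $B_i(L)$ for every $i \geq N$, and replace $B_J$ with $B_J(-\varepsilon)$.
The sum is unchanged provided that
\begin{equation*}
  c_J (2\varepsilon - \varepsilon^2) = \lambda_N^2 (2L + L^2).
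\end{equation*}
For large $N$ this equation has a solution with $0 < \varepsilon < \gamma_1/(1 + \gamma_2)$, and then $B_J(-\varepsilon) \succ 0$.
All terms with $i < N$ now belong to $\mathscr{C}$.
For $i \geq N$ we have $B_i(L) = E_i + F'$, where $F' = \tilde{F} - Z + L \, w \otimes \one$ has level $N$ and an integral kernel bounded below by $\gamma_1$.
Hence $\mathcal{A}'$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Apply Proposition~\ref{prop:dyadic} with $\lambda_j = (1 + \delta_0 + \cdots + \delta_{j-1})^{-1}$.
Fix $m$ and choose $n$ such that $\varphi_m \in V_n$.
On $V_n$ we have $K^{-1} = \Id + \sum_{j < n} \delta_j (\Id - E_j)$, as one checks on the range of each $D_i$ with $i \leq n$.
Consequently
\begin{equation*}
  \psi_m(t) = \langle h_t, \varphi_m \rangle = \langle f, K\varphi_m \rangle, \quad \text{ where } \quad f = h_t + \sum_{j < n} \delta_j (h_t - E_j h_t).
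\end{equation*}
The function $f$ is non-negative by~\eqref{eq:condition} and has integral $\rho(t)$.
Thus $\psi_m(t) \geq \rho(t) \min_Q K\varphi_m > 0$.
Continuity holds because $h$ is locally integrable and $\varphi_m$ is bounded and compactly supported.

If $\log h$ is uniformly continuous, there are $\varepsilon_j > 0$ tending to zero such that $E_j h_t \leq (1 + \varepsilon_j) h_t$ for all $t$.
We can then choose $\delta_j > 0$ with $\sum_j \delta_j = \infty$ and $\sum_j \delta_j \varepsilon_j \leq 1$, which gives~\eqref{eq:condition}.
\end{proof}

\subsection{A rotated multiwavelet basis}

When $s > d/2$, no induction is needed.
We take piecewise polynomial multiwavelets in the manner of Alpert~\cite{Alpert} and spread them over the cube with Hadamard matrices, as in the passage from Haar to Walsh functions.
A single plane rotation then makes all coefficients positive.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
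By~\eqref{eq:rate-conditions} we have $\|h_t\| \asymp \rho(t)$, and the unit vectors $f_t = h_t / \|h_t\|$ satisfy
\begin{equation*}
  f_t \geq b \quad \text{ and } \quad \eta_j(f_t) \leq C 2^{-js}
\end{equation*}
for some $b \in (0,1]$.
It suffices to find a basis with $\langle f_t, \varphi_m \rangle \asymp m^{-s/d}$.

Let $\Pi_j$ be the space of functions that are polynomials of degree less than $M$ on each cube of $\mathscr{D}_j$.
The distance from $f_t$ to $\Pi_j$ is at most $2^{jd/2} \eta_j(f_t) \leq C 2^{-j(s - d/2)}$.
The set $\{f_t\}$ is therefore totally bounded in $\Lp_2(Q)$, so there are $\varepsilon_J > 0$ tending to zero such that $\| f_t - E_J f_t \| \leq \varepsilon_J$ for all $t$.

\emph{Step 1: A basis of $V_J^\perp$ with small coefficients.}
Fix $J$ and put $U_{-1} = V_J$ and $U_j = V_J + \Pi_j$ for $j \geq 0$.
Then $V_J^\perp$ is the orthogonal sum of the spaces $W_j = U_{j+1} \ominus U_j$ for $j \geq -1$, and $\dim W_{-1} \leq \dim \Pi_0$.

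For $j \geq 0$, both $U_j$ and $U_{j+1}$ are direct sums of their restrictions to the cubes $q \in \mathscr{D}_j$, and these restrictions are translates of one another.
Hence $W_j$ has an orthonormal basis $\{w_{i,q}\}$, indexed by $q \in \mathscr{D}_j$ and at most $\dim \Pi_1$ values of $i$, such that $w_{i,q}$ is supported in $q$ and orthogonal to polynomials of degree less than $M$.
Let $(H_{pq})$ be a Hadamard matrix of order $2^{jd}$.
The functions
\begin{equation*}
  2^{-jd/2} \sum_{q \in \mathscr{D}_j} H_{pq} \, w_{i,q}
\end{equation*}
form another orthonormal basis of $W_j$, and their inner products with $f_t$ are at most $\eta_j(f_t)$ in absolute value.

List an orthonormal basis of $W_{-1}$, followed by these bases of $W_0, W_1, \ldots$, as $v_1, v_2, \ldots$.
If $v_k \in W_j$, then $k \leq C 2^{jd}$.
Since also $v_k \perp V_J$, we obtain
\begin{equation*}
  | \langle f_t, v_k \rangle | \leq a_k, \quad \text{ where } \quad a_k = \min\{ \varepsilon_J, C_1 k^{-s/d} \}
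\end{equation*}
and $C_1$ does not depend on $J$.
Because $2s > d$, the number $A = (\sum_k a_k^2)^{1/2}$ tends to zero as $J \to \infty$ by dominated convergence.
Set $\theta = b/2$ and fix $J$ so large that $3A \leq b \sin\theta$.

\emph{Step 2: The rotation.}
The unit vector $v = A^{-1} \sum_k a_k v_k$ is orthogonal to $\one$ and satisfies $|\langle f_t, v \rangle| \leq A$.
Let $O$ be the orthogonal operator that fixes $\{\one, v\}^\perp$ pointwise and satisfies
\begin{equation*}
  O\one = \cos\theta \, \one - \sin\theta \, v \quad \text{ and } \quad Ov = \sin\theta \, \one + \cos\theta \, v.
\end{equation*}
For $e_q = 2^{Jd/2} \one_q$ with $q \in \mathscr{D}_J$ we have $Oe_q = e_q + 2^{-Jd/2}(O\one - \one)$.
As $\|O\one - \one\| \leq \theta$,
\begin{equation*}
  2^{-Jd/2} \, b/2 \leq \langle f_t, Oe_q \rangle \leq 1.
\end{equation*}
Similarly, $Ov_k = v_k + (a_k/A)(\sin\theta \, \one - (1 - \cos\theta) v)$, so that
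\begin{equation*}
  \Big| \langle f_t, Ov_k \rangle - \frac{a_k \sin\theta}{A} \langle f_t, \one \rangle \Big| \leq 2a_k.
\end{equation*}
Since $b \leq \langle f_t, \one \rangle \leq 1$, this gives $a_k \leq \langle f_t, Ov_k \rangle \leq (2 + 1/A) a_k$.
Finally, $a_k \asymp k^{-s/d}$ because $J$ is fixed.
The finitely many functions $Oe_q$, followed by $Ov_1, Ov_2, \ldots$, form the required basis.
\end{proof}

\subsection{Gaussian scale mixtures}

Let $p_v(t) = (2\pi v)^{-d/2} e^{-|t|^2/(2v)}$.
The following lemma verifies~\eqref{eq:rate-conditions} for the roots we need.

\begin{lemma}[Scale mixtures] \label{lem:mixture}
Let $\mu$ be a measure on $(0,\infty)$ such that $h = \int p_v \dif\mu(v)$ belongs to $\Lp_2(\R^d)$.
Suppose that $h(t) \geq c e^{-C|t|}$ and that $\mu((0,v]) \leq C v^{s/2}$ for $v \leq 1$, where $s > d/2$.
Then $h$ is a positive root and~\eqref{eq:rate-conditions} holds for every integer $M > \max\{s, d\}$.
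\end{lemma}

\begin{proof}
Truncating $\mu$ and using monotone convergence gives $\hat{h}(\omega) = \int e^{-v|\omega|^2/2} \dif\mu(v) > 0$ almost everywhere, so $h$ is a positive root.

\emph{Points far from $Q$.}
Write $h(t) = f(|t|^2)$.
The function $f$ is finite and log-convex on $(0,\infty)$.
For $x \geq 4$ we have $x - \sqrt{x} = (1 - \theta) x + \theta$ with $\theta = \sqrt{x}/(x-1) \in (0,1)$.
Expanding the exponential under the integral, and then using log-convexity and the lower bound on $h$, we get
\begin{equation*}
  \sum_{k=0}^\infty \frac{x^{k/2}}{k!} |f^{(k)}(x)| = f(x - \sqrt{x}) \leq f(x) \bigg( \frac{f(1)}{f(x)} \bigg)^{\theta} \leq C f(x).
\end{equation*}
A partial derivative $\partial^\kappa h(t)$ is a finite sum of terms $f^{(k)}(|t|^2)$ multiplied by polynomials of degree at most $k$.
Hence $|\partial^\kappa h(t)| \leq C_\kappa h(t)$ for $|t| \geq 2$.
If $\operatorname{dist}(t, Q) \geq 2$, it follows that $\sup_Q h_t \leq C \inf_Q h_t$, and Taylor's theorem gives $\eta_j(h_t) \leq C 2^{-jM} \rho(t)$.

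\emph{Points near $Q$.}
If $\operatorname{dist}(t, Q) < 2$, then $h_t \geq c$ and $\|h_t\| \leq C$.
It remains to show that $\eta_j(h_t) \leq C \ell^s$, where $\ell = 2^{-j}$.
We have
\begin{equation*}
  \eta_j\big(p_v(t - \cdot)\big) \leq C
  \begin{cases}
    (\ell/\sqrt{v})^{d/2} & \text{ if } \sqrt{v} \leq \ell, \\
    (\ell/\sqrt{v})^{M} & \text{ if } \sqrt{v} > \ell.
  \end{cases}
\end{equation*}
For the first bound, use the zero polynomial and sum the estimate
\begin{equation*}
  \| p_v(t - \cdot) \|_{\Lp_2(q)} \leq C v^{-d/4} \exp\big( -\operatorname{dist}(t,q)^2/(4\ell^2) \big)
\end{equation*}
over $q$.
For the second, use Taylor's theorem, the bound $|\partial^\kappa p_v| \leq C v^{-M/2} p_{2v}$ for $|\kappa| = M$, and $\sum_q \ell^d \sup_q p_{2v}(t - \cdot) \leq C$.

Since $\eta_j$ is a continuous seminorm on $\Lp_2(Q)$, we may integrate these bounds against $\mu$.
The values $v \leq 1$ with $2^{i-1} \ell < \sqrt{v} \leq 2^i \ell$ contribute at most $C \ell^s 2^{i(s - d/2)}$ if $i \leq 0$, and at most $C \ell^s 2^{-i(M - s)}$ if $i > 0$.
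These contributions sum to at most $C\ell^s$.
The values $v > 1$ contribute at most $C \ell^M \int_1^\infty v^{-d/2} \dif\mu(v)$, and this integral is finite because $f(1) < \infty$.
\end{proof}

\section{Expansions of Mat\'ern kernels} \label{sec:matern}

For $s > 0$, let $G_s$ be the Bessel potential, defined by $\hat{G}_s(\omega) = (1 + |\omega|^2)^{-s/2}$.
It is an integrable positive root, and~\cite{AS}
\begin{equation} \label{eq:bessel}
  G_s(t) = \int_0^\infty p_v(t) \frac{v^{s/2 - 1} e^{-v/2}}{2^{s/2} \Gamma(s/2)} \dif v = c_{s,d} \, |t|^{(s-d)/2} \mathrm{K}_{(d-s)/2}(|t|).
\end{equation}
For $s \in \R$ we equip $H^s(\R^d)$ with the squared norm $(2\pi)^{-d} \int |\hat{f}(\omega)|^2 (1 + |\omega|^2)^s \dif\omega$, so that $H^s(\R^d) = \Hs_{G_s}$ when $s > 0$.
The Mat\'ern kernel~\eqref{eq:matern} is of the form~\eqref{eq:kernel}, with $h$ a positive multiple of $G_s$ and $s = \alpha + d/2$.

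\subsection{Sobolev spaces of all orders}

\begin{theorem}[Positive Sobolev bases] \label{thm:sobolev}
Let $d \in \N$ and $s \in \R$.
The space $H^s(\R^d)$ has an orthonormal basis of non-negative elements if and only if $s > 0$.
Moreover, for each $s_0 > 0$ there is a single orthonormal basis $\{\varphi_m\}$ of $\Lp_2(Q)$ such that $G_s * \varphi_m$ is continuous and strictly positive for all $m$ and all $s \geq s_0$.
\end{theorem}

\begin{proof}
Since $G_s = G_{s - s_0} * G_{s_0}$ for $s > s_0$, existence will follow once we verify~\eqref{eq:condition} for $h = G_s$ with $0 < s < d$.
By~\eqref{eq:bessel} and the asymptotics of Bessel functions at zero and infinity, $h(t) \asymp |t|^{s-d}$ on bounded sets and
\begin{equation*}
  |\nabla \log h(t)| = \frac{\mathrm{K}_{(d-s)/2 + 1}(|t|)}{\mathrm{K}_{(d-s)/2}(|t|)} \leq C \bigg( 1 + \frac{1}{|t|} \bigg).
\end{equation*}
Fix $t \in \R^d$ and $\tau \in Q$ with $x = |t - \tau| > 0$.
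Let $q_j \in \mathscr{D}_j$ be the cube containing $\tau$, let $\ell_j = \sqrt{d} \, 2^{-j}$ be its diameter, and set $\chi_j = (E_j h_t)(\tau) / h_t(\tau)$.

If $\ell_j \leq x/2$, then $q_j$ is at distance at least $x/2$ from $t$.
The oscillation of $\log h_t$ on $q_j$ is thus at most $C \ell_j (1 + 2/x)$, which is uniformly bounded.
Hence
\begin{equation*}
  (\chi_j - 1)_+ \leq C \ell_j (1 + 2/x).
\end{equation*}
If $\ell_j > x/2$, then $q_j$ lies in the ball of radius $3\ell_j$ about $t$.
Hence $(E_j h_t)(\tau) \leq C \ell_j^{s-d}$ and
\begin{equation*}
  \chi_j \leq C (x/\ell_j)^{d-s}.
\end{equation*}
Summing the two geometric series gives $\sum_j (\chi_j - 1)_+ \leq C_2$ with $C_2$ independent of $t$ and $\tau$.
Thus~\eqref{eq:condition} holds with $\delta_j = 1/C_2$.

For $s = 0$, non-negative orthogonal functions have essentially disjoint supports.
Every element of their closed span is then a multiple of the first function on its support, so they cannot be complete.
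For $s < 0$, a non-negative element is a positive measure.
Two non-zero such elements $f$ and $g$ have the inner product $\int (G_{-s} * f)(G_{-s} * g) > 0$, so they are never orthogonal.
\end{proof}

With $s_0 = d/2$, this gives one basis of $\Lp_2(Q)$ that yields positive expansions for the Mat\'ern kernels of all orders at once.

\subsection{Truncation error}

\begin{theorem}[Mat\'ern truncation] \label{thm:matern}
Let $r$ be the Mat\'ern kernel of order $\alpha > 0$ on $\R^d$.
Its RKHS has a strictly positive orthonormal basis of the form~\eqref{eq:basis} with the following properties.
\begin{enumerate}
\item[(i)] The truncation~\eqref{eq:truncation} satisfies $r(t,u) - r_n(t,u) \asymp n^{-2\alpha/d} \, r(t,u)$ uniformly in $n \in \N$ and $t, u \in \R^d$.
\item[(ii)] For every bounded $\Omega \subset \R^d$ and $n \in \N$, some sum $\tilde{r}_n$ of at most $n$ terms of~\eqref{eq:expansion} satisfies $0 \leq r - \tilde{r}_n \leq C_\Omega \, n^{-2\alpha/d}$ on $\Omega \times \Omega$.
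\end{enumerate}
Conversely, for any orthonormal basis of the RKHS, every sum $\tilde{r}_n$ of at most $n$ terms of~\eqref{eq:expansion} satisfies $\sup_{t \in Q} (r - \tilde{r}_n)(t,t) \geq c \, n^{-2\alpha/d}$.
\end{theorem}

\begin{proof}
Let $s = \alpha + d/2$, so that $1 - 2s/d = -2\alpha/d$.
By~\eqref{eq:bessel}, Lemma~\ref{lem:mixture} applies, and Theorem~\ref{thm:rate} gives a basis satisfying~\eqref{eq:two-sided}.
Therefore
\begin{equation*}
  \sum_{l \in \Z^d} \psi_m(t - l) \psi_m(u - l) \asymp m^{-2s/d} \sum_{l \in \Z^d} \rho(t - l) \rho(u - l).
\end{equation*}
Summing over all $m$ shows that the last sum is comparable to $r(t,u)$.
Summing over $m > n$ then gives~(i).

For~(ii), note that $\rho(t - l) \leq C e^{-|l|/2}$ for $t \in \Omega$.
Retain the pairs $(m,l)$ with $m \leq N_l = \varepsilon n e^{-d|l|/(2s)}$, where $\varepsilon > 0$ is chosen so that $\sum_l N_l = n$.
On $\Omega \times \Omega$ the discarded terms sum to at most
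\begin{equation*}
  C \sum_{l \in \Z^d} e^{-|l|} N_l^{1 - 2s/d} \leq C n^{-2\alpha/d} \sum_{l \in \Z^d} e^{-d|l|/(2s)}.
\end{equation*}

The converse follows from a standard dimension count.
Let $X$ be spanned by $2n$ disjointly supported translates, inside $Q$, of a fixed smooth bump function scaled to width $cn^{-1/d}$.
Then $\|f\|_{H^s} \leq C n^{s/d} \|f\|$ on $X$.
For integer orders this follows by scaling, and for other orders by H\"older's inequality in the Fourier domain.
The space $X$ contains functions $f_1, \ldots, f_n$ that are orthonormal in the RKHS and orthogonal to the retained basis functions.
Bessel's inequality gives
\begin{equation*}
  \int_Q (r - \tilde{r}_n)(t,t) \dif t \geq \sum_{i=1}^n \|f_i\|^2 \geq c \, n^{1 - 2s/d}. \qedhere
\end{equation*}
\end{proof}

\subsection{Completing the null-space}

In the setting of~\cite{TK}, and if no rate is required, the L\'evy--Ciesielski construction suffices to complete the null-space functions themselves.

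\begin{example}[Half-integer orders on the line] \label{ex:null}
The root used in~\cite{TK} for the order $\nu + 1/2$ is a positive multiple $h$ of the $(\nu+1)$-fold convolution power of $\chi(t) = e^{-t} \one_{[0,\infty)}(t)$.
The orthogonal complement of the null-space functions is the orthogonal sum of $h * \Lp_2(0,\infty)$ and its reflection~\cite[Section~3.3]{TK}.

Let $\xi$ range over the Haar system of the measure $e^{2\tau} \dif\tau$ on the intervals $[l, l+1)$ for $l \in \N_0$, with each $\xi$ normalised and positive on the left half of its support.
The functions $\varphi(\tau) = e^{\tau} \xi(\tau)$ form an orthonormal basis of $\Lp_2(0,\infty)$, and
\begin{equation*}
  (\chi * \varphi)(t) = e^{-t} \int_0^t \xi(\tau) e^{2\tau} \dif\tau \geq 0 \quad \text{ for } \quad t \geq 0.
\end{equation*}
Hence $h * \varphi \geq 0$.
By~\eqref{eq:null}, these functions, their reflections, and the null-space functions with suitable signs form a non-negative orthonormal basis of the RKHS.
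\end{example}

\section{Expansions of Cauchy and rational quadratic kernels} \label{sec:cauchy}

\subsection{The Cauchy kernel}

The Cauchy kernel on $\R$ has the positive root
\begin{equation*}
  h(t) = \frac{1}{2\sqrt{\pi}} \frac{1}{t^2 + 1/4} = \frac{1}{\sqrt{\pi}} \operatorname{Im} \frac{1}{t - i/2}, \quad \text{ with } \quad \hat{h}(\omega) = \sqrt{\pi} \, e^{-|\omega|/2}.
\end{equation*}
Because $h$ is analytic, Legendre polynomials $\mathrm{P}_k$ on a short interval can replace the multiwavelets, and all constants become explicit.

\begin{proposition}[Positive Cauchy basis]
Let $\psi_m$ be as in~\eqref{eq:cauchy-basis}.
The functions $\psi_m(\cdot - l/4)$ for $m \in \N_0$ and $l \in \Z$ are strictly positive and form an orthonormal basis of the RKHS of $r(t,u) = 1/(1 + (t-u)^2)$.
For all $t, u \in \R$ and $n \in \N$,
\begin{equation*}
  0 < r(t,u) - \sum_{m=0}^{n-1} \sum_{l \in \Z} \psi_m(t - l/4) \psi_m(u - l/4) \leq \frac{18}{4^n} \, r(t,u).
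\end{equation*}
\end{proposition}

\begin{proof}
The functions $e_k(\tau) = 2\sqrt{2k+1} \, \mathrm{P}_k(8\tau)$ form an orthonormal basis of $\Lp_2(-\frac18, \frac18)$.
Neumann's integral $\mathrm{Q}_k(z) = \frac12 \int_{-1}^1 \mathrm{P}_k(y)/(z - y) \dif y$ shows that $g_k = h * e_k$.
Hence the functions $g_k(\cdot - l/4)$ form an orthonormal basis of the RKHS.
The $\psi_m$ are obtained from the $g_k$ by the orthogonal matrix $2ww^{\mathsf{T}} - \Id$, where $w$ is the unit vector with entries $w_k = \sqrt{3} \, 2^{-k-1}$.
Their translates therefore form an orthonormal basis too.

The Leibniz rule applied to $(t - i/2)^{-1}(t + i/2)^{-1}$ gives $|h^{(k)}| \leq 2^k (k+1)! \, h$.
By Rodrigues' formula and $k$ integrations by parts,
\begin{equation*}
  \bigg| \int_{-1}^1 h(t - y/8) \mathrm{P}_k(y) \dif y \bigg| \leq \frac{1}{16^k k!} \int_{-1}^1 |h^{(k)}(t - y/8)| \dif y \leq \frac{k+1}{8^k} \int_{-1}^1 h(t - y/8) \dif y.
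\end{equation*}
Thus $g_0 > 0$ and
\begin{equation} \label{eq:cauchy-bound}
  |g_k| \leq (k+1) \sqrt{2k+1} \, 8^{-k} g_0 < 2^{-k} g_0 \quad \text{ for } \quad k \geq 1.
\end{equation}
It follows that $\frac23 g_0 < \sum_k 2^{-k} g_k < \frac43 g_0$, and so $0 < \psi_m < 3 \cdot 2^{-m} g_0$ for every $m \in \N_0$.

Put $\varrho(t,u) = \sum_l g_0(t - l/4) g_0(u - l/4)$.
The terms with $m \geq n$ sum to at most $12 \cdot 4^{-n} \varrho(t,u)$.
Expanding $r$ in the translates of the $g_k$ and using~\eqref{eq:cauchy-bound} gives $r \geq \frac23 \varrho$, which completes the proof.
\end{proof}

\subsection{Rational quadratic kernels}

\begin{proposition}[Positive rational quadratic bases]
Let $r(t,u) = (1 + |t-u|^2)^{-\alpha}$ on $\R^d$, where $\alpha > 0$.
For every $\gamma > 0$, the RKHS has a strictly positive orthonormal basis of the form~\eqref{eq:basis} such that $0 < r - r_n \leq C n^{-\gamma} r$ on $\R^d \times \R^d$.
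\end{proposition}

\begin{proof}
We have $\Phi = \int p_v \dif\Lambda(v)$ for $\mathrm{d}\Lambda(v) = c \, v^{d/2 - \alpha - 1} e^{-1/(2v)} \dif v$.
The measure $e^{-v} \dif\Lambda(v)$ is a multiple of a generalised inverse Gaussian distribution, and all such distributions are infinitely divisible~\cite{BH}.
Taking its convolution square-root and multiplying by $e^v$ gives a measure $\mu$ on $(0,\infty)$ with $\mu * \mu = \Lambda$.
By Tonelli's theorem, $h = \int p_v \dif\mu(v)$ satisfies $h * h = \Phi$.
In particular, $\int h^2 = \Phi(0) = 1$.

The inequality $\mu((0,v])^2 \leq \Lambda((0,2v])$ shows that $\mu((0,v])$ vanishes faster than any power as $v \to 0$ and grows at most polynomially as $v \to \infty$.
If a sum of two positive numbers lies in $[v, 2v]$, the larger one lies in $[v/2, 2v]$.
Hence
\begin{equation*}
  \Lambda([v, 2v]) \leq 2 \, \mu([v/2, 2v]) \, \mu((0, 2v]),
\end{equation*}
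so $\mu([v/2, 2v]) \geq c v^{-C}$ for $v \geq 1$.
Taking $v = |t|^2$ gives $h(t) \geq c|t|^{-C}$ for $|t| \geq 1$.
As $h$ is radially decreasing, Lemma~\ref{lem:mixture} applies for every $s > d/2$.
Choose $s = (\gamma + 1)d/2$ and argue as in the proof of Theorem~\ref{thm:matern}(i).
\end{proof}

\section{Rapidly decaying kernels} \label{sec:decay}

Uniform continuity of $\log h$ forces $h(t) \geq c e^{-C|t|}$, and Lemma~\ref{lem:mixture} assumes the same bound.
For bases of the form~\eqref{eq:basis}, some restriction of this kind is necessary.

\begin{proposition}[Decay obstruction]
Let $h \in \Lp_2(\R^d)$ be a positive root and suppose that $\int \Phi(t) e^{a|t|} \dif t < \infty$ for every $a > 0$.
Then no basis of the form~\eqref{eq:basis} consists of non-negative functions.
\end{proposition}

\begin{proof}
Suppose that such a basis exists.
Choose $\varphi = \varphi_m$ with $\int_Q \varphi \neq 0$ and let $\psi = h * \varphi$.
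Since all terms of~\eqref{eq:expansion} are non-negative, $\sum_l \psi(t + u - l) \psi(u - l) \leq \Phi(t)$.
Integration over $u \in Q$ gives
\begin{equation} \label{eq:autocorrelation}
  0 \leq \int_{\R^d} \psi(t + u) \psi(u) \dif u \leq \Phi(t).
\end{equation}
Write $\mathcal{L}f(z) = \int f(t) e^{z t_1} \dif t$.
For real $a$, Tonelli's theorem gives $\mathcal{L}h(a) \mathcal{L}h(-a) = \mathcal{L}\Phi(a) < \infty$, so both factors are positive and finite.
Apply $\mathcal{L}$ to~\eqref{eq:autocorrelation} and divide by $\mathcal{L}\Phi(a)$.
This shows that $F(z) = \mathcal{L}\varphi(z) \mathcal{L}\varphi(-z)$ takes values in $[0,1]$ on the real axis.

The function $F$ is entire and of exponential type, and it tends to zero along the imaginary axis by the Riemann--Lebesgue lemma.
The Phragm\'en--Lindel\"of principle, applied in each quadrant, shows that $F$ is bounded.
It is therefore identically zero, which contradicts $F(0) = (\int_Q \varphi)^2 > 0$.
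\end{proof}

The function $h(t) = \exp(-|t|^\gamma)$ is a positive root for $0 < \gamma \leq 2$.
Theorem~\ref{thm:existence} applies to it when $\gamma \leq 1$, and the proposition applies when $\gamma > 1$.
The latter range includes the root of the Gaussian kernel.

\section{Conclusion}

The constant sign of the Mat\'ern null-space functions can be shared by a whole orthonormal basis.
This is so in every dimension and for every positive Sobolev order, and for Mat\'ern kernels it is compatible with the optimal truncation rate.
Of our constructions, only the one for the Cauchy kernel comes with explicit constants.
The proof of Theorem~\ref{thm:existence} is inductive and gives no useful rate, and we have not tracked how the constants in Theorem~\ref{thm:rate} depend on $d$ and $s$.
Determining the best constant in Theorem~\ref{thm:matern}(ii), relative to that for signed bases, is left open.

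\end{document}
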